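# Sharp Demand Conditions for Existence and Uniqueness of Equilibria in an Electricity Market with Fuel Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ryan, Downward, Philpott and Zakeri proved that an equilibrium exists in a game among a fuel dispatcher, an independent system operator (ISO) and Cournot generators when demand is linear. Their generators take fuel prices and nodal price premia as given. For the same game, we determine exactly which classes of smooth, strictly decreasing demand functions guarantee an equilibrium on all networks, when loads may be rescaled and shifted in price. The condition is that a single $\alpha\ge0$ satisfy $d''+4\alpha d'+2\alpha^2d\le0$ for every $d$ in the class. A second differential inequality characterizes the classes that also guarantee unique generation, consumption and load prices. The concave functions form the largest class that contains linear demand and guarantees existence. For exponential demands, existence is guaranteed exactly when the decay rates differ by a factor of at most $3+2\sqrt2$, and uniqueness exactly when they differ by a factor of at most $\cos(2\pi/9)/\cos(4\pi/9)$. Finally, with linear demand, $n$ generators and fixed line reactances, every capacity expansion preserves at least the fraction $(5n+11)/(6n+12)$ of total welfare. This fraction is best possible for each $n\ge2$.

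**Index Terms**—Cournot competition, electricity markets, fuel network, nonlinear demand, capacity expansion.

## I. INTRODUCTION

Investments in transmission lines and fuel routes are often evaluated by comparing market equilibria before and after the investment. Such a comparison needs an equilibrium in both scenarios, and it is ambiguous if there are several. A planner examines many networks and load forecasts, so these properties should follow from the form of the model and not from one set of data.

Ryan et al. [1] joined a fuel transportation problem to a Cournot market on a direct current (DC) grid. Following Yao et al. [2], they assumed bounded rationality: a generator anticipates its effect on the general price level but regards price differences between nodes as fixed. Their main theorem, proved by means of Rosen's theorem [3], gives an equilibrium when all demands are linear. They also exhibited expansions that reduce total welfare, without bounding the reduction.

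With linear demand, many network Cournot models reduce to one concave program, which settles existence and uniqueness together [4]–[6]. Less is known for nonlinear demand. In a related game in which firms respond to local demand curves, Como et al. [7] obtain existence for concave demand and uniqueness for affine demand. Hobbs and Pang [8] treat concave piecewise linear demand and find that price caps can destroy uniqueness. Hajiaghayi and Mahdavi [9] give complexity thresholds for concave polynomial demand on firm–market graphs. For a single market, curvature conditions are classical [10]–[12]. They do not transfer directly to the game of [1], where a generator faces a sum of demand curves, each displaced by a premium that is itself determined in equilibrium.

In this paper we replace the linearity hypothesis of [1] by a necessary and sufficient condition on the class of demand functions, and we do the same for uniqueness. The proofs reduce the game to one scalar equation. The underlying program, welfare less a quadratic penalty on outputs, is an established device [4], [14], and a scalar search over concave programs was used for a single market by Murphy et al. [13]. Our conclusion that the linear game is a quadratic program is a direct application of these ideas. The two characterizations are, to our knowledge, new.

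We also find the worst welfare loss from an expansion under linear demand. Johari and Tsitsiklis [15] compared Cournot welfare with the social optimum. Harks and von Falkenhausen [16] compared two equilibria, as we do, in a study of demand shocks in multimarket oligopoly. Our limiting loss of $1/6$ also occurs in their work as a bound on the loss of surplus. Lin and Bitar [17] found harmful transmission expansions under supply function bidding.

Section II states the model. Sections III and IV characterize existence and uniqueness. Section V gives examples and the welfare bound, and Section VI concludes. The main proofs are in the appendices.

## II. MODEL AND NOTATION

Table I lists the data. The grid is a connected, lossless DC network with positive reactances. All capacities are finite. Generator $i$ is *active* if $V_i>0$ and $U_{gi}>0$ for some fuel arc $gi$. We assume that some generator is active, although the existence proof for concave demand does not need this. The vector of ones is $e$, and $Y=e^Ty$ is total generation.

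**TABLE I: MODEL DATA**

| Symbol | Description |
|---|---|
| $N$ | Electricity nodes, with at most one generator each |
| $L\subseteq N$ | Nonempty set of nodes with a load |
| $F$, $A$ | Fuel nodes and fuel arcs |
| $V\ge0$ | Generation capacities |
| $Z>0$ | Fuel supplies |
| $U\ge0$, $c\ge0$ | Fuel arc capacities and unit costs |
| $D$, $K>0$ | Power transfer distribution factors and line capacities |

A *demand function* is a $C^2$ function $d:\mathbb R\to\mathbb R$ of price with
$$d'<0,\qquad \inf d\le0<\sup d.$$
As in [1], negative consumption is allowed where $d$ is negative. For $j\in L$, let $I_j=d_j(\mathbb R)$, which is an open interval, and let $B_j$ be an antiderivative of $d_j^{-1}$ on $I_j$. The linear case is $d_j(p)=(p-a_j)/b_j$ with $b_j<0$.

Given the generation vector $y$, the fuel dispatcher chooses flows $x$ to solve
$$
\text{FDP}\qquad \min_{0\le x\le U}\ c^Tx\quad\text{s.t.}\quad \sum_jx_{gj}\le Z_g\ \ (g\in F),\qquad \sum_gx_{gj}=y_j\ \ (j\in N)\quad[\pi_j].
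$$
The ISO chooses consumption $q$, with $q_j\in I_j$ for $j\in L$ and $q_j=0$ otherwise, to solve
$$
\text{ISOP}\qquad \max_{q,r}\ \sum_{j\in L}B_j(q_j)\quad\text{s.t.}\quad q-r=y\ \ [p],\quad e^Tr=0\ \ [\eta],\quad -K\le Dr\le K\ \ [\lambda^-,\lambda^+].
$$
Its Karush–Kuhn–Tucker (KKT) conditions consist of feasibility, complementary slackness with $\lambda^\pm\ge0$, and
$$q_j=d_j(p_j)\ \ (j\in L),\qquad p=\eta e+\phi,\qquad \phi=D^T(\lambda^+-\lambda^-).$$
Generator $i$ takes the premia $\phi$, its fuel price $\pi_i$ and the other outputs as given. It solves
$$
\text{GiP-B}\qquad \max_{0\le t\le V_i,\ \eta'}\ (\eta'+\phi_i-\pi_i)\,t\quad\text{s.t.}\quad \sum_{j\in L}d_j(\eta'+\phi_j)=t+\sum_{k\ne i}y_k .
$$

An *equilibrium* is a vector $y$, together with optimal solutions and multipliers of FDP and ISOP, such that $(y_i,\eta)$ solves GiP-B for every $i$. For linear demand, duality shows that these are the Nash equilibria of [1, Theorem 1]. The *outcome* of an equilibrium is $(y,q,(p_j)_{j\in L})$. It determines total fuel cost and total welfare. We leave fuel flows and the other multipliers out of the outcome because ties can make them nonunique.

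Let $\mathcal C$ be a nonempty class of demand functions. A *$\mathcal C$-market* is any instance of the model in which every load has the form
$$p\mapsto s\,d(p+t),\qquad d\in\mathcal C,\quad s>0,\quad t\in\mathbb R,$$
where $d$, $s$ and $t$ may vary among nodes. The markets of [1] arise from the single function $d(p)=-p$.

## III. EXISTENCE AND COMPUTATION OF EQUILIBRIA

For $\alpha\ge0$, we say that $\mathcal C$ satisfies E($\alpha$) if
$$d''+4\alpha d'+2\alpha^2d\le0\quad\text{on }\mathbb R,\quad\text{for all }d\in\mathcal C. \tag{1}$$
This inequality is preserved by rescaling, price shifts and addition. Condition E(0) is concavity, while positive values of $\alpha$ admit strictly convex demands.

**Theorem 1:** Every $\mathcal C$-market has an equilibrium if and only if $\mathcal C$ satisfies E($\alpha$) for some $\alpha\ge0$. If there is no such $\alpha$, some $\mathcal C$-market with one generator and one fuel arc has no equilibrium.

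*Proof:* See Appendix A.

The proof also yields a method of computation. Let $X$ be the set of $z=(x,y,q)$ that satisfy $0\le y\le V$ and the linear constraints of FDP and ISOP, with $r=q-y$. It is a polytope, since the bounded line flows determine $r$, and it contains $0$. For $\sigma>0$ consider
$$
\text{P}(\sigma)\qquad \max\ \sum_{j\in L}B_j(q_j)-c^Tx-\frac\sigma2\|y\|^2\quad\text{s.t.}\quad z\in X,\quad q_j\in I_j\ \ (j\in L).
$$
This program determines unique vectors $y(\sigma)$ and $q(\sigma)$. Put
$$p_j(\sigma)=d_j^{-1}(q_j(\sigma))\ \ (j\in L),\qquad v(\sigma)=-\sum_{j\in L}d_j'(p_j(\sigma)).$$
Appendix A shows that, under E($\alpha$), equilibrium outcomes correspond one-to-one with the roots of
$$\sigma v(\sigma)=1. \tag{2}$$
The left side is continuous, below one for small $\sigma$, and above one for large $\sigma$. Bisection therefore converges to an equilibrium outcome, with one concave program solved per step.

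For linear demand $v$ is constant, so $\sigma=(\sum_{j\in L}1/|b_j|)^{-1}$. One concave quadratic program then gives an equilibrium, in polynomial time if the data are rational [18].

## IV. UNIQUENESS OF EQUILIBRIA

Existence depends on the curvature of total demand. Uniqueness also depends on how curvature varies among nodes, because congestion can move nodal prices in different directions. We say that $\mathcal C$ satisfies S($\alpha$) if
$$(d'')^2\le12\alpha^2(d')^2+8\alpha^3dd'\quad\text{on }\mathbb R,\quad\text{for all }d\in\mathcal C. \tag{3}$$
Appendix B shows that S($\alpha$) implies E($\alpha$).

**Theorem 2:** Every $\mathcal C$-market has exactly one equilibrium outcome if and only if $\mathcal C$ satisfies S($\alpha$) for some $\alpha\ge0$. If $\mathcal C$ meets the condition of Theorem 1 but not this one, some $\mathcal C$-market whose grid has a single cycle has at least three equilibrium outcomes.

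*Proof:* See Appendix B.

Both theorems concern guarantees over all markets, with any number of generators. A particular market may have a unique equilibrium even though its demands violate (1).

**Corollary 3:**

(a) Suppose $\mathcal C$ contains a concave function, for instance a linear one. Existence is guaranteed if and only if all members of $\mathcal C$ are concave. A unique outcome is guaranteed if and only if all members are linear.

(b) Let $\mathcal C=\{e^{-hp}:h_1\le h\le h_2\}$ with $0<h_1\le h_2$. Existence is guaranteed if and only if
$$h_2/h_1\le3+2\sqrt2\approx5.83.$$
A unique outcome is guaranteed if and only if
$$h_2/h_1\le\frac{\cos(2\pi/9)}{\cos(4\pi/9)}\approx4.41.$$

*Proof:* (a) If $d$ is concave and $d(p_0)>0$, then $d(p)\ge|d'(p)|(p_0-p)$ for $p<p_0$. Thus $d/|d'|$ is unbounded above. By Lemma 7 below, only $\alpha=0$ is possible in (1), and hence in (3). The two conditions become $d''\le0$ and $d''=0$.

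(b) Here $\alpha$ must be positive. With $\xi=h/\alpha>0$, condition (1) reads $\xi^2-4\xi+2\le0$, or $\xi\in[2-\sqrt2,\,2+\sqrt2]$. Condition (3) reads $\xi^3-12\xi+8\le0$, or $\xi\in[4\cos(4\pi/9),\,4\cos(2\pi/9)]$. ∎

## V. PARADOXICAL EXAMPLES

### A. Effect of Nonlinear Demand

Both failures can occur in very small networks.

**Example 1.** Two nodes are joined by a line of capacity 2. Their demands are $d_1(p)=18-p$ and $d_2(p)=e^{10-p}$. A generator of capacity 10 at node 1 draws free fuel from an ample supply over an arc of capacity 9.

For $y_1\le9$ the line is slack and the price is at least 10. If $y_1<9$, then $\pi_1\le0$ and marginal profit is at least $10-y_1>0$. At $y_1=9$, profit has second derivative $1/8$ for every $\pi_1$, by (8) below. Hence there is no equilibrium, although either demand form alone would guarantee a unique outcome.

**Example 2.** Three nodes form a triangle with equal reactances. Generators at nodes 1 and 2 have unit costs 0 and 50. All capacities are ample except that of line 1–3, which imposes $2y_1+y_2\le20$. Node 3 has any concave demand function with
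$$d(65)=11,\quad d'(65)=-\tfrac17,\quad d(70)=10,\quad d'(70)=-\tfrac13 .$$
Such functions exist because the chord slope $-\frac15$ lies strictly between the two derivatives.

When the line is congested, prices have the form $(p_3-2\lambda,\,p_3-\lambda,\,p_3)$ with $\lambda\ge0$. Both $y=(10,0)$ with prices $(30,50,70)$ and $y=(9,2)$ with prices $(63,64,65)$ are equilibria, since the markups over cost are $3y_i$ and $7y_i$, respectively.

### B. Effect of Capacity Increases

Now let demand be linear, so that the equilibrium value of total welfare,
$$TW(z)=\sum_{j\in L}\left(a_jq_j+\tfrac12b_jq_j^2\right)-c^Tx,$$
is unique. An *expansion* increases any entries of $K$, $U$, $V$ and $Z$. It leaves the other data, including $D$, unchanged.

**Theorem 4:** Suppose demand is linear and $n$ generators are active after an expansion. The equilibrium welfare levels $TW^0$ before and $TW^1$ after the expansion satisfy $TW^0\ge0$ and
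$$TW^1\ge\frac{5n+11}{6n+12}\,TW^0 .$$
For each $n\ge2$, this factor is attained by an expansion of fuel arcs alone. It is approached arbitrarily closely by expansions of transmission lines alone.

*Proof:* See Appendix C.

Thus the worst loss is $1/8$ of total welfare with two generators, and it rises toward $1/6$ as their number grows.

## VI. CONCLUSION

We characterized the classes of smooth demand functions that guarantee existence, and those that guarantee a unique outcome, in the fuel and electricity game of [1]. Concavity suffices for existence, but no nonlinear concave demand guarantees uniqueness on meshed grids. For linear demand we also found the largest welfare loss that an expansion can cause. All results assume that generators take premia and fuel prices as given, and the necessity part of Theorem 1 relies on the latter assumption. They do not cover fully rational generators or kinked demand curves.

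## APPENDIX A
## EXISTENCE OF EQUILIBRIA

We begin with properties of P($\sigma$) that hold for all demand functions. Sums over $j$ run over $L$.

Some $\hat z\in X$ has $\hat q_j\in I_j$ for all $j\in L$. To obtain one, let an active generator produce a small positive amount and divide it equally among the loads.

**Lemma 5:** P($\sigma$) has a solution, and its components $y$ and $q$ are unique. The functions $y(\sigma)$ and $p_j(\sigma)$, $j\in L$, are locally Lipschitz. With dots denoting derivatives in $\sigma$, almost everywhere
$$\sum_j|d_j'(p_j)|\,\dot p_j^2+\sigma\Big\|\dot y+\frac y{2\sigma}\Big\|^2\le\frac{\|y\|^2}{4\sigma}. \tag{4}$$

*Proof:* Extend $B_j$ by its limits at finite endpoints of $I_j$, and by $-\infty$ outside the closure of $I_j$. The objective is then upper semicontinuous on $X$, never $+\infty$, and finite at $\hat z$. So it has a maximizer.

The function $d_j^{-1}$ tends to $+\infty$ at the left end of $I_j$ and to $-\infty$ at the right end. If the maximizer had some $q_j$ at an endpoint, the directional derivative toward $\hat z$ would be $+\infty$. Thus $q_j\in I_j$ for all $j\in L$. Strict concavity in $(y,q)$ gives uniqueness.

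A solution $z$ satisfies
$$\sum_jp_j(q_j'-q_j)-c^T(x'-x)\le\sigma y^T(y'-y)\qquad\text{for all }z'\in X. \tag{5}$$
Let $z'$ solve P($\sigma'$), with prices $p_j'$. Add (5) to the corresponding inequality for $z'$ and complete the square:
$$\sum_j(p_j-p_j')(q_j'-q_j)+\sigma\Big\|y'-y+\frac{\sigma'-\sigma}{2\sigma}y'\Big\|^2\le\frac{(\sigma'-\sigma)^2\|y'\|^2}{4\sigma}. \tag{6}$$
Each term of the sum is nonnegative, so $\|y'-y\|\le|\sigma'-\sigma|\,\|V\|/\sigma$.

Each term also increases strictly as $p_j'$ moves away from $p_j$, so $p_j(\cdot)$ is continuous. On a compact interval of $\sigma$, the prices therefore stay in a compact interval, on which every $|d_j'|$ is at least some $\gamma>0$. The sum in (6) is then at least $\gamma\sum_j(p_j-p_j')^2$, which gives the Lipschitz property. Dividing (6) by $(\sigma'-\sigma)^2$ and letting $\sigma'\to\sigma$ gives (4). ∎

Next we connect the program with the game.

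**Lemma 6:** Under E($\alpha$), the equilibrium outcomes are exactly the triples $(y(\sigma),q(\sigma),(p_j(\sigma))_{j\in L})$ for which $\sigma$ solves (2). Distinct roots give distinct outcomes.

*Proof:* P($\sigma$) has linear constraints and a concave objective that is differentiable on an open domain. Its KKT conditions are therefore necessary and sufficient. They consist of the KKT conditions of FDP and ISOP, the bounds $0\le y\le V$, and
$$(p_i-\pi_i-\sigma y_i)(t-y_i)\le0\qquad\text{for all }t\in[0,V_i],\ i\in N. \tag{7}$$

Fix $\phi$ and put $Q(\eta')=\sum_jd_j(\eta'+\phi_j)$. The feasible outputs in GiP-B form a relatively open subinterval of $[0,V_i]$. On it, profit is
$$\Pi(t)=t\Big(Q^{-1}\Big(t+\sum_{k\ne i}y_k\Big)+\phi_i-\pi_i\Big).$$
Write $u=Q$, $v=-Q'$ and $w=Q''$, evaluated at the price $\eta'$ corresponding to $t$. Then
$$\Pi'(t)=\eta'+\phi_i-\pi_i-\frac tv,\qquad \Pi''(t)=\frac{tw-2v^2}{v^3}. \tag{8}$$
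Summing (1) over the loads gives $w\le4\alpha v-2\alpha^2u$. Also $0\le t\le u$. Hence, when $w>0$,
$$tw\le uw\le2v^2-2(v-\alpha u)^2\le2v^2 .$$
When $w\le0$, the inequality $tw\le2v^2$ is immediate. So $\Pi$ is concave.

It follows that $y_i$ is optimal exactly when (7) holds for $i$ with $1/\sigma=-\sum_jd_j'(p_j)$. This proves the correspondence. The same formula recovers $\sigma$ from the outcome. ∎

To locate a root of (2) we must keep the prices bounded.

**Lemma 7:** If a demand function satisfies (1) with $\alpha>0$, then $-d'\ge(2-\sqrt2)\alpha d$ on $\mathbb R$.

*Proof:* Put $\mu_\pm=(2\pm\sqrt2)\alpha$ and $f=d'+\mu_-d$. Inequality (1) says that $f'+\mu_+f\le0$. Suppose $f(p_0)>0$. For $p\le p_0$ we then have
$$\mu_-d(p)>f(p)\ge f(p_0)e^{\mu_+(p_0-p)}>0.$$
Positivity of $f$ makes $e^{\mu_-p}d(p)$ increasing for $p\le p_0$, so $d(p)\le d(p_0)e^{\mu_-(p_0-p)}$. Since $\mu_+>\mu_-$, these bounds are incompatible as $p\to-\infty$. ∎

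**Lemma 8:** Under E($\alpha$), $\sigma v(\sigma)<1$ for all small $\sigma$, and $\sigma v(\sigma)>1$ for all large $\sigma$.

*Proof:* Let $T$ be the set of $\sigma>0$ with $\sigma\le1$ or $\sigma v(\sigma)\le1$. We first arrange that $\sigma y(\sigma)^T\hat y$ is bounded on $T$. If $\alpha=0$, each $d_j$ is unbounded below, so $0\in I_j$ and we may take $\hat z=0$. If $\alpha>0$, Lemma 7 gives $v(\sigma)\ge(2-\sqrt2)\alpha Y(\sigma)$. Together with $Y\le e^TV$, this bounds $\sigma Y(\sigma)$ on $T$, which suffices.

Put $\hat p_j=d_j^{-1}(\hat q_j)$. Apply (5) with $z'=\hat z$ and use compactness of $X$. This shows that
$$\sum_j(p_j-\hat p_j)\big(d_j(\hat p_j)-d_j(p_j)\big)$$
is bounded above on $T$. Each term is nonnegative and tends to infinity with $|p_j|$. The prices are therefore bounded on $T$, and $0<v_{\min}\le v(\sigma)\le v_{\max}$ there.

If $\sigma<\min\{1,1/v_{\max}\}$, then $\sigma v(\sigma)<1$. If $\sigma v(\sigma)\le1$, then $\sigma\in T$, so $\sigma\le1/v_{\min}$. ∎

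For necessity we need a finite set of loads that witnesses the failure of (1) or (3). A *mixture* is a finite list of functions $\delta_k(p)=s_kd_k(p+t_k)$ with $d_k\in\mathcal C$, $s_k>0$ and $t_k\in\mathbb R$. Set
$$u_k=\delta_k(0),\qquad v_k=-\delta_k'(0),\qquad w_k=\delta_k''(0).$$
Denote their sums by $u$, $v$ and $w$, and put $m=\sum_kw_k^2/v_k$.

**Lemma 9:**

(a) If E($\alpha$) fails for every $\alpha\ge0$, some mixture has $u>0$ and $uw>2v^2$.

(b) If S($\alpha$) fails for every $\alpha\ge0$, some mixture has $u>0$ and $u^2m>4v^3$.

*Proof:* Take $\nu=1$ in (a) and $\nu=2$ in (b). Let $H\subset\mathbb R^2$ be the convex hull of the points
$$\left(\frac{d(t)}{|d'(t)|},\ \Big(\frac{d''(t)}{|d'(t)|}\Big)^{\nu}\right),\qquad d\in\mathcal C,\ t\in\mathbb R.$$
Every point of $H$ equals $(u/v,w/v)$ in case (a), or $(u/v,m/v)$ in case (b), for some mixture. To see this, choose the $s_k$ so that the $v_k$ are the convex weights.

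Suppose that no mixture has the stated property. Then $H$ is disjoint from the open convex set
$$O=\{(\xi,\zeta):\xi>0,\ \zeta>(2/\xi)^\nu\}.$$
By separation, some nonzero linear form $\beta_1\xi+\beta_2\zeta$ is bounded above on $H$ by its infimum on $O$. Both coefficients are nonnegative because $O$ is upward closed. If $\beta_2=0$, then $\xi\le0$ on $H$, which contradicts $\sup d>0$.

We may thus take $\beta_2=1$ and write $\beta_1=\nu2^\nu\alpha^{\nu+1}$ with $\alpha\ge0$. The infimum on $O$ is $(\nu+1)2^\nu\alpha^\nu$. It is approached at $\xi=1/\alpha$, or as $\xi\to\infty$ if $\alpha=0$. So on $H$ we have $\zeta+2\alpha^2\xi\le4\alpha$ in case (a), and $\zeta+8\alpha^3\xi\le12\alpha^2$ in case (b). These are E($\alpha$) and S($\alpha$), contrary to hypothesis. ∎

We can now prove Theorem 1.

*Proof:* Under E($\alpha$), Lemmas 5 and 8 give a root of (2), and Lemma 6 gives an equilibrium.

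Conversely, suppose E($\alpha$) fails for every $\alpha$, and take the mixture of Lemma 9(a). Put $Q=\sum_k\delta_k$ and choose $V_0>u$ in the range of $Q$. Define $R(t)=tQ^{-1}(t)$ on $J=[0,V_0]\cap Q(\mathbb R)$.

Build a star with a generator of capacity $V_0$ at its center. The generator has one fuel arc, of cost zero and capacity $u$, from a supply larger than $u$. Leaf $k$ has demand $\delta_k(p-\bar p)$ and a line of capacity greater than $|u_k|+u$. If $R$ is bounded above on $J$, choose $\bar p$ so that
$$\bar p\,(V_0-u)>\sup_JR-R(V_0). \tag{9}$$
Otherwise take $\bar p=0$.

Suppose an equilibrium has output $y$. Then $0\le y\le u$, and feasibility of ISOP gives $y\in Q(\mathbb R)$. Dispatching $y$ at a common price gives quantities $q_k\le u_k$ with $\sum_k(u_k-q_k)\le u$. All lines are slack in this dispatch, so it is the unique ISO optimum and $\phi=0$. Consequently $y$ maximizes $R(t)+(\bar p-\pi)t$ on $J$.

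This is impossible if $R$ is unbounded above, so we may assume (9). If $y<u$, the fuel limits are slack and $\pi\le0$. By (9), output $V_0$ is then strictly more profitable than $y$. If $y=u$, then $y$ is interior to $J$ and
$$R''(u)=(uw-2v^2)/v^3>0,$$
so again $y$ is not a maximizer. Hence no equilibrium exists. ∎

## APPENDIX B
## UNIQUENESS OF EQUILIBRIA

We first show that any desired distribution factors on one line can be realized, up to scale, by a DC grid.

**Lemma 10:** Let the numbers $\theta_i$, $i\in N$, take at least three distinct values. There is a grid on $N$ with a single cycle in which the flow on one line, called the *monitored line*, is a fixed positive multiple of $\theta^Tr$ whenever $e^Tr=0$.

*Proof:* Choose one representative node for each of the values $\theta^{(1)}<\dots<\theta^{(\ell)}$. Attach every other node radially to the representative of its value. Join consecutive representatives by lines of reactance $\theta^{(k+1)}-\theta^{(k)}$. Join the first to the last by the monitored line, of reactance 1.

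A unit transfer from the first representative to node $i$ divides between the two sides of the cycle in inverse proportion to their reactances. The monitored line therefore carries
$$\frac{\theta_i-\theta^{(1)}}{1+\theta^{(\ell)}-\theta^{(1)}}.$$
The claim follows by linearity. ∎

The proof of Theorem 2 has two parts.

*Proof of sufficiency:* Assume S($\alpha$). For one demand function at one price, write $(u,v,w)=(d,-d',d'')$. If $\alpha=0$, then $w=0$. If $\alpha>0$, then (3) forces $\alpha u\le3v/2$, so $4\alpha v-2\alpha^2u>0$. Moreover,
$$w^2\le12\alpha^2v^2-8\alpha^3uv=(4\alpha v-2\alpha^2u)^2-4\alpha^2(v-\alpha u)^2.$$
Thus E($\alpha$) holds. By Theorem 1 and Lemma 6, it remains to show that (2) has at most one root.

Along the solutions of P($\sigma$), put
$$v_j=-d_j'(p_j),\qquad w_j=d_j''(p_j),\qquad m=\sum_jw_j^2/v_j,\qquad v=v(\sigma).$$
Condition (3) is preserved by rescaling and price shifts. Divide it by $v_j$ and sum over the loads to get $m\le12\alpha^2v-8\alpha^3Y$. Hence
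$$mY^2\le4v^3-4(v-\alpha Y)^2(v+2\alpha Y)\le4v^3. \tag{10}$$

The function $v$ is locally Lipschitz, with $\dot v=-\sum_jw_j\dot p_j$ almost everywhere. Apply in turn the Cauchy–Schwarz inequality, (4), the bound $\|y\|\le Y$, and (10):
$$\dot v^2\le m\sum_jv_j\dot p_j^2\le m\left(\frac{\|y\|^2}{4\sigma}-\sigma\Big\|\dot y+\frac y{2\sigma}\Big\|^2\right)\le\frac{mY^2}{4\sigma}\le\frac{v^3}\sigma. \tag{11}$$
The locally Lipschitz function $\sigma^{1/2}-v(\sigma)^{-1/2}$ thus has derivative $\frac12(\sigma^{-1/2}+v^{-3/2}\dot v)\ge0$ almost everywhere. It is nondecreasing, and its zeros are the roots of (2).

If there were two roots, then $v=1/\sigma$ on the whole interval between them. There $\dot v^2=v^3/\sigma>0$, so $m>0$ and equality holds throughout (11) almost everywhere. The third inequality then gives $\dot Y=-Y/(2\sigma)$. Equality in (10), with continuity, gives $\alpha Y=v=1/\sigma$ on the interval. This implies $Y>0$ and $\dot Y=-Y/\sigma$, a contradiction. ∎

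*Proof of necessity:* By Theorem 1 we may assume that E($\alpha$) holds for some $\alpha$. Suppose S($\alpha$) fails for every $\alpha$. We construct a market in which $\sigma v(\sigma)$ crosses one from above.

Take the mixture of Lemma 9(b), with totals $u,v,w,m$, and put $h_k=w_k/v_k$. Since $m>0$, some $h_k$ is nonzero. The inequality
$$\frac{m\psi u}{m+\psi^2v}>v \tag{12}$$
holds at $\psi=\sqrt{m/v}$, where it is equivalent to $u^2m>4v^3$. Fix a nearby $\psi>0$ that satisfies (12), differs from every $h_k$, and has $\psi u\ne\sum_kh_ku_k$.

Use the grid of Lemma 10 with the following nodes:

- a load node with $\theta=h_k$ for each $k$;
- generator $0$ at a node with $\theta=\psi$;
- generators $1,\dots,n$ at nodes with $\theta=0$, one of which is the reference node.

Set
$$\sigma^*=\frac1v,\qquad y_0^*=u-\frac1n,\qquad y_i^*=\frac1{n^2}\ \ (1\le i\le n),\qquad f^*=\sum_kh_ku_k-\psi y_0^*.$$
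For large $n$ we have $y_0^*>0$ and $f^*\ne0$. Choose the capacity of the monitored line so that its constraint reads $|\theta^Tr|\le|f^*|$, and put $\lambda^*=\operatorname{sign}f^*$.

Give generator $i$ its own fuel supply at unit cost $c_i=\eta^*+\lambda^*\theta_i-\sigma^*y_i^*$, with $\eta^*$ large enough that all these costs are positive. Give load $k$ the demand $\tilde d_k(p)=\delta_k(p-\eta^*-\lambda^*h_k)$. Choose all other capacities to be slack at outputs $y^*$ and consumption levels $u_k$.

Consider the system
$$
\begin{gathered}
y_i=\frac{\eta+\lambda\theta_i-c_i}\sigma,\qquad q_k=\tilde d_k(\eta+\lambda h_k),\\
\sum_kq_k=\sum_iy_i,\qquad \sum_kh_kq_k-\psi y_0=f^*.
\end{gathered}\tag{13}
$$
It holds at $(\sigma^*,\eta^*,\lambda^*)$. Eliminating $y$ and $q$ and differentiating at that point gives
$$
\begin{pmatrix}(n+2)v&w+\psi v\\ w+\psi v&m+\psi^2v\end{pmatrix}
\begin{pmatrix}\dot\eta\\ \dot\lambda\end{pmatrix}
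=\begin{pmatrix}uv\\ \psi vy_0^*\end{pmatrix}.
$$
For large $n$ the matrix is nonsingular, so the implicit function theorem solves (13) for $\sigma$ near $\sigma^*$. Along this solution, outputs remain positive, $\lambda$ keeps the sign of $f^*$, and the other capacities remain slack. The KKT conditions of P($\sigma$) therefore hold, with prices $\eta e+\lambda\theta$.

As $n\to\infty$, we have $\dot\eta\to0$ and $\dot\lambda\to\psi uv/(m+\psi^2v)$. Consequently
$$\frac{d}{d\sigma}\big[\sigma v(\sigma)\big]\Big|_{\sigma^*}=v-\frac{w\dot\eta+m\dot\lambda}v\ \longrightarrow\ v-\frac{m\psi u}{m+\psi^2v},$$
which is negative by (12). Fix $n$ large enough that the derivative is negative.

Then $\sigma v(\sigma)$ equals one at $\sigma^*$, exceeds one just to its left, and is below one just to its right. By Lemma 8, equation (2) has a further root on each side of $\sigma^*$. Lemma 6 gives three distinct equilibrium outcomes. ∎

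## APPENDIX C
## WELFARE AFTER AN EXPANSION

We prove the bound in Theorem 4 and then show that it is sharp.

*Proof:* Both equilibria solve P($\sigma$) for the same $\sigma=(\sum_j1/|b_j|)^{-1}$, over feasible sets $X^0\subseteq X^1$. By the Cauchy–Schwarz inequality,
$$\sum_j|b_j|(q_j'-q_j)^2\ge\sigma(Y'-Y)^2.$$
Expand the quadratic function $TW$ about an equilibrium $z$ and use (5). For every $z'$ feasible in the same market,
$$TW(z')-TW(z)\le\sigma\left[y^T(y'-y)-\tfrac12(Y'-Y)^2\right]. \tag{14}$$
Taking $z=z^0$ and $z'=0$, and using $Y^0\ge\|y^0\|$, we obtain
$$TW^0\ge\sigma\left[\|y^0\|^2+\tfrac12(Y^0)^2\right]\ge\tfrac32\sigma\|y^0\|^2. \tag{15}$$

Next take $z=z^1$ and $z'=z^0$. Write $y^1=y^0/2+\xi$ and $s=e^T\xi$. The vector $\xi$ has at most $n$ nonzero entries, so $\|\xi\|^2\ge s^2/n$. Then (14) gives
$$
\begin{aligned}
\frac{TW^0-TW^1}\sigma&\le\frac{\|y^0\|^2}4-\frac{s^2}n-\frac12\Big(\frac{Y^0}2-s\Big)^2\\
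&\le\frac{\|y^0\|^2}4-\frac{(Y^0)^2}{4(n+2)}\ \le\ \frac{n+1}{4(n+2)}\|y^0\|^2,
\end{aligned}
$$
where the second step maximizes over $s$. Combining this with (15) yields
$$TW^0-TW^1\le\frac{n+1}{6(n+2)}\,TW^0,$$
which is the stated bound.

For sharpness, let $n\ge2$ and put
$$\tau=\frac1{2(n+2)},\qquad \kappa=\frac{n+1}{n-1},\qquad \bar c=2-\big(\kappa(n+3)-1\big)\tau>0.$$
Use the grid of Lemma 10 with the following nodes:

- a single load with $d(p)=3-p$ at $\theta=0$, so that $\sigma=1$;
- generator 1, with unit cost 1, at $\theta=-1$;
- a junction at $\theta=-\kappa$, to which generators $2,\dots,n$, each with unit cost $\bar c$, are attached radially.

Let the monitored line impose $y_1+\kappa\sum_{i\ge2}y_i\le1$. Limit each generator $i\ge2$ to output $\epsilon\in[0,\tau]$, either through its fuel arc or, when $\epsilon>0$, through its radial line. Make all other capacities ample.

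We claim that $y_1=1-(n+1)\epsilon$ and $y_i=\epsilon$ for $i\ge2$ solve P(1). At this point the monitored line is at capacity and the load price is $2+2\epsilon$. Assign the multiplier $(n+3)\epsilon$ to the displayed line constraint. The derivative of the Lagrangian in $y_1$ is then zero. For $i\ge2$ it equals $(\kappa(n+3)-1)(\tau-\epsilon)\ge0$, which serves as the multiplier of $y_i\le\epsilon$. The KKT conditions hold, proving the claim.

Substitution gives
$$TW=\frac32-\frac{n+1}2\,\epsilon+2\epsilon(\tau-\epsilon).$$
Raising the fuel arc capacities from $0$ to $\tau$ therefore multiplies welfare by exactly $(5n+11)/(6n+12)$. Raising the radial line capacities from $\epsilon$ to $\tau$ gives the same factor in the limit as $\epsilon\downarrow0$. ∎

## REFERENCES

[1] S. M. Ryan, A. Downward, A. Philpott, and G. Zakeri, "Welfare effects of expansions in equilibrium models of an electricity market with fuel network," *IEEE Trans. Power Syst.*, vol. 25, 2010.

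[2] J. Yao, I. Adler, and S. S. Oren, "Modeling and computing two-settlement oligopolistic equilibrium in a congested electricity network," *Oper. Res.*, vol. 56, 2008.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[4] H. Hashimoto, "A spatial Nash equilibrium model," in *Spatial Price Equilibrium: Advances in Theory, Computation and Application*, P. T. Harker, Ed. Springer, 1985.

[5] C. Metzler, B. F. Hobbs, and J.-S. Pang, "Nash–Cournot equilibria in power markets on a linearized DC network with arbitrage: Formulations and properties," *Netw. Spat. Econ.*, vol. 3, 2003.

[6] D. Cai, S. Bose, and A. Wierman, "On the role of a market maker in networked Cournot competition," *Math. Oper. Res.*, vol. 44, 2019.

[7] G. Como, F. Fagnani, L. Massai, and M. Vanelli, "Equilibria in network-constrained markets with a system operator," arXiv:2501.00191.

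[8] B. F. Hobbs and J.-S. Pang, "Nash–Cournot equilibria in electric power markets with piecewise linear demand functions and joint constraints," *Oper. Res.*, vol. 55, 2007.

[9] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931.

[10] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *Int. Econ. Rev.*, vol. 18, 1977.

[11] W. Novshek, "On the existence of Cournot equilibrium," *Rev. Econ. Stud.*, vol. 52, 1985.

[12] C. Ewerhart, "Cournot games with biconcave demand," *Games Econ. Behav.*, vol. 85, 2014.

[13] F. H. Murphy, H. D. Sherali, and A. L. Soyster, "A mathematical programming approach for determining oligopolistic market equilibrium," *Math. Program.*, vol. 24, 1982.

[14] J. Barquín, E. Centeno, and J. Reneses, "Medium-term generation programming in competitive environments: A new optimisation approach for market equilibrium computing," *IEE Proc. Gener. Transm. Distrib.*, vol. 151, 2004.

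[15] R. Johari and J. N. Tsitsiklis, "Efficiency loss in Cournot games," MIT LIDS technical report, 2005.

[16] T. Harks and P. von Falkenhausen, "Robust quantitative comparative statics for a multimarket paradox," arXiv:1307.5617; earlier version, "Quantitative comparative statics for a multimarket paradox," in *Proc. WINE*, 2013.

[17] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," arXiv:1709.09302.

[18] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.
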